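# Manipulation by Coalitions of Bounded Size and the Shapley Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basteck and Huettner (2023) characterize the Shapley value by symmetry, null player, efficiency, weak coalitional monotonicity, and reallocation-proofness. We ask what is left of this result when reallocation-proofness is imposed only on coalitions with at most $k$ of the $n$ players. Uniqueness fails for every $k\le n-2$. For $n\ge5$ and $k\le n-4$ it fails completely: at almost every game, every efficient payoff vector is selected by some anonymous, Lipschitz continuous rule that satisfies the axioms. Stronger monotonicity restores the characterization approximately. Suppose that rules are defined on all games, and that raising a coalition's worth never hurts a member and never helps an outsider. On totally positive games of total worth one, the largest distance from the Shapley value that the axioms permit is then $\exp(-\Theta(k^2/n))$ for $3\le k\le n-2$, up to a factor polynomial in $n$. Hence, for $\varepsilon\le1/n$, coalitions of size $\Theta(\min\{n,\sqrt{n\log(1/\varepsilon)}\})$ are necessary and sufficient to force the Shapley value on these games up to $\varepsilon$.

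## 1 Introduction

The Shapley value (Shapley, 1953) is used to divide joint costs (Shubik, 1962), to decompose variances (Owen, 2014), and to explain predictions (Lundberg and Lee, 2017). In such applications, a group of players may be able to influence how its contribution is recorded. Basteck and Huettner (2023) turn this concern into a foundation of the Shapley value. They require that no coalition gains from shifting worth among its subcoalitions (*reallocation-proofness*) or from understating its own worth (*weak coalitional monotonicity*). They show that these requirements, with symmetry, null player, and efficiency, single out the Shapley value.[^1]

Their proof invokes reallocation-proofness for coalitions of $n-1$ players, who jointly rewrite their accounts against a single outsider. With many players, this is hardly the manipulation one fears most. It would be a considerable improvement if protection against smaller coalitions were enough, exactly or approximately.

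In this paper, we impose reallocation-proofness only on coalitions with at most $k$ members and keep the other four axioms. The outcome depends on the monotonicity axiom.

- With weak coalitional monotonicity and $k\le n-4$, the axioms place *no restriction beyond efficiency* on the payoffs at almost any given game (Theorem 1).
- Even with two-sided coalitional monotonicity, which signs the effect of a coalition's worth on every player, uniqueness fails for all $k\le n-2$. A rule can misallocate a share $\exp(-O(1+k^2/n))$ of the total worth in a totally positive game (Theorem 2).
- For rules defined on all games and $k\ge3$, this example is optimal under two-sided coalitional monotonicity, up to the constant in the exponent and a polynomial factor. A weaker bound holds under ordinary coalitional monotonicity (Theorem 3).

In Basteck and Huettner's theorem, weak and ordinary coalitional monotonicity are interchangeable. Once coalitions are bounded, they are far apart. Take $k=\lfloor n/2\rfloor$, $n$ large, and totally positive games of total worth one. The weak axiom permits unbounded departures from the Shapley value, while the ordinary one permits only exponentially small ones.

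Reallocation-proofness goes back to surplus-sharing and claims problems (Moulin, 1987). There, restrictions on the manipulating coalitions have been studied by Ju et al. (2007) for pairs and by Ju (2013) for networks. For coalitional games, Fried (2026) determines how large a coalition must be to restructure its dividends without affecting any semivalue or low-order interaction index. His thresholds concern given linear payment schemes, whereas we ask which nonlinear rules remain admissible. We know of no earlier bound on the distance of such rules from the Shapley value.

The rate $\exp(-\Theta(k^2/n))$ is familiar from approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996). We use the polynomial approximation of Buhrman et al. (1999) and the dual polynomial of Špalek (2008). Our upper bounds also adapt the induction of Young (1985) and the additivity argument of Basteck and Huettner.

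Section 2 gives an example and the definitions. Section 3 shows how uniqueness fails, and Section 4 shows what stronger monotonicity can recover. Section 5 concludes. The proofs are in the appendix.

[^1]: As stated in their 2023 version, the theorem needs a proviso for games with $v(N)=0$. The rule that pays nothing in these games and agrees with the Shapley value elsewhere satisfies all five axioms. We do not rely on their theorem.

## 2 Problem formulation

### 2.1 Example with Five Players

Seat five players in a grid with two rows and three columns, so that one cell stays empty. Consider the following transfers.

| | column 0 | column 1 | column 2 |
|---|---|---|---|
| row 0 | empty | Ann: $+1$ | Bob: $-1$ |
| row 1 | Eve: $0$ | Cat: $-1$ | Dan: $+1$ |

Each row and each column sums to zero. Scale the transfers by an amount that depends only on the worths of unions of rows and of unions of columns. Any coalition whose worth affects this amount receives a net transfer of zero. So the transfers create no incentive to underreport, however large they are.

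Now add up such transfers over all seatings, which treats the players anonymously. If Ann is a null player, moving her to the empty cell changes none of the relevant worths. The signs can be chosen so that this move reverses her transfer, and then her transfers cancel in pairs. With more than five players, we let the amount depend only on the dividends of very large coalitions, which smaller coalitions cannot alter.

### 2.2 Basic definitions

Let $N$ be a set of $n\ge3$ players. A *game* is a map $v:2^N\to\mathbb R$ with $v(\varnothing)=0$. We write $\|v\|=\max_S|v(S)|$. Every game has a unique expansion $v=\sum_{T\neq\varnothing}d^v(T)u_T$, where $u_T(S)=1$ if $T\subseteq S$ and $u_T(S)=0$ otherwise. The numbers $d^v(T)$ are the *dividends*. A game has *order at most $r$* if $d^v(T)=0$ whenever $|T|>r$. We identify $x\in\mathbb R^N$ with the additive game $\sum_ix_iu_i$ and write $x(M)=\sum_{i\in M}x_i$.

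A game is *totally positive* if all its dividends are nonnegative. Such games are superadditive, and they include the explained-variance games of models with independent inputs (Owen, 2014).

An *allocation rule* $\varphi$ assigns a vector $\varphi(v)\in\mathbb R^N$ to every game. We write $\varphi_M=\sum_{i\in M}\varphi_i$. The Shapley value is $\mathrm{Sh}_i(v)=\sum_{T\ni i}d^v(T)/|T|$.

**Efficiency, E.** $\varphi_N(v)=v(N)$ for all $v$.

**Null Player, N.** If $v(S\cup i)=v(S)$ for all $S$, then $\varphi_i(v)=0$.

**Symmetry, S.** If $v(S\cup i)=v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$, then $\varphi_i(v)=\varphi_j(v)$.

We call a rule *regular* if it is anonymous (it commutes with permutations of $N$), Lipschitz continuous, and covariant ($\varphi(\lambda v+x)=\lambda\varphi(v)+x$ for $\lambda>0$ and $x\in\mathbb R^N$). Regular rules satisfy **S**.

The distance of an efficient rule from the Shapley value is the amount that it misallocates:
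$$\operatorname{gap}(\varphi,v)=\max_{M\subseteq N}\big(\varphi_M(v)-\mathrm{Sh}_M(v)\big)=\tfrac12\sum_{i\in N}|\varphi_i(v)-\mathrm{Sh}_i(v)|.$$
Let $D(\varphi)$ be the supremum of $\operatorname{gap}(\varphi,v)$ over totally positive games with $v(N)=1$.

### 2.3 Axioms limiting manipulation

**Reallocation-proofness up to size $k$, $\mathbf R_k$.** Let $|M|\le k$. If $v(M)=w(M)$ and $v(S\cup T)-v(S)=w(S\cup T)-w(S)$ for all $S\subseteq M$ and $T\subseteq N\setminus M$, then $\varphi_M(v)\ge\varphi_M(w)$.

The hypothesis says that $w-v$ is a linear combination of games $u_T$ with $T\subseteq M$, and that $w(N)=v(N)$. It is symmetric in $v$ and $w$, so the conclusion holds with equality. For efficient rules, $\mathbf R_{n-1}$ is Basteck and Huettner's axiom.

In the next three axioms, $M$ is any nonempty coalition, and $v$ arises from $w$ by raising the worth of $M$ alone.

**Weak Coalitional Monotonicity, W** (Zhou, 1991). $\varphi_M(v)\ge\varphi_M(w)$.

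**Coalitional Monotonicity, C** (Shubik, 1962; Young, 1985). $\varphi_i(v)\ge\varphi_i(w)$ for all $i\in M$.

**Two-sided Coalitional Monotonicity, $\mathbf C^+$.** $\varphi_i(v)\ge\varphi_i(w)$ for all $i\in M$, and $\varphi_j(v)\le\varphi_j(w)$ for all $j\notin M$.

Clearly, $\mathbf C^+$ implies **C**, which implies **W**. Given **E**, the second half of $\mathbf C^+$ says that no coalition gains from understating the worth of one of its subcoalitions. The Shapley value satisfies all axioms of this section.

## 3 Immunity to bounded coalitions does not characterize the Shapley value

Our first result shows that the characterization collapses once coalitions with fewer than four outsiders are exempt from reallocation-proofness.

**Theorem 1.** *Let $n\ge5$. There is an open set of games, with complement of Lebesgue measure zero, that has the following property. For every game $v$ in this set and every $x\in\mathbb R^N$ with $x(N)=v(N)$, some regular rule $\varphi$ satisfies **S**, **N**, **E**, **W**, and $\mathbf R_{n-4}$, and has $\varphi(v)=x$.*

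The rule can even be chosen so that a change in $v(M)$ changes $\varphi_M$ by exactly as much as it changes $\mathrm{Sh}_M$. Its incentives to underreport, and to reallocate within at most $n-4$ players, are therefore those of the Shapley value. The totally positive games have nonempty interior, so $D(\varphi)$ is unbounded over these rules.

The next result covers all $k\le n-2$ and the strongest monotonicity axiom. Throughout, $c$ and $K$ are positive absolute constants that may differ between statements.

**Theorem 2.** *Let $1\le k\le n-2$.*

*(i) Some regular rule $\varphi$ satisfies **S**, **N**, **E**, $\mathbf C^+$, and $\mathbf R_k$, and has $D(\varphi)\ge c\exp(-Kk^2/n)$.*

*(ii) Some regular rule $\varphi$ satisfies these axioms and has $\operatorname{gap}(\varphi,v)\ge1/(9n^2)$ at a nonnegative superadditive game $v$ with $v(N)=1$.*

In particular, protection against coalitions of size $\sqrt n$ still allows a constant share of the total worth to be misallocated. Restricting a rule to a subdomain preserves the axioms, so both theorems also apply to the superadditive domain.

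## 4 Comparison of the monotonicity axioms

Under **C**, the phenomenon in Theorem 1 disappears. Under $\mathbf C^+$, the example in Theorem 2(i) is essentially the worst possible. Here it matters that the axioms are imposed on all games.

**Theorem 3.** *Let $3\le k\le n-1$, and let $\varphi$ satisfy **S**, **N**, **E**, **C**, and $\mathbf R_k$.*

*(i) $\varphi(v)=\mathrm{Sh}(v)$ for every game of order at most $k-1$. If $k=n-1$, this holds for every game.*

*(ii) $D(\varphi)\le Kn^2\exp\!\Big(-\dfrac{c\,k^4}{n^3\log^2(en/k)}\Big)$.*

*(iii) If $\varphi$ also satisfies $\mathbf C^+$, then*
$$|\varphi_i(v)-\mathrm{Sh}_i(v)|\le(n+1)\|v-p\|$$
*for every player $i$, every game $v$, and every game $p$ of order at most $k-1$ with $p(N)=v(N)$. Moreover, $D(\varphi)\le Kn^2\exp(-ck^2/n)$.*

Part (i) with $k=n-1$ is Basteck and Huettner's characterization with **C** in place of **W**. By Theorem 2, no smaller $k$ gives uniqueness. For approximate uniqueness, much smaller coalitions suffice.

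**Corollary 1.** *Let $n\ge4$ and $0<\varepsilon\le1/n$. The least $k$ such that every rule satisfying **S**, **N**, **E**, $\mathbf C^+$, and $\mathbf R_k$ has $D(\varphi)\le\varepsilon$ is*
$$\Theta\Big(\min\big\{n,\sqrt{n\log(1/\varepsilon)}\big\}\Big).$$

With **C** in place of $\mathbf C^+$ and $\varepsilon=1/n$, Theorems 2 and 3 place the least such $k$ between the orders $(n\log n)^{1/2}$ and $(n\log n)^{3/4}$. With **W**, it is at least $n-3$ for every $\varepsilon$.

The restriction to a class such as the totally positive games is needed. By Theorem 2(ii), even $k=n-2$ does not give exponential accuracy on all nonnegative superadditive games of total worth one.

## 5 Concluding Remarks

The foundation of the Shapley value on reallocation-proofness and weak coalitional monotonicity rests on manipulations by nearly all players. If these are disregarded, any efficient payoff vector can be defended at a generic game. An analyst who worries only about smaller groups can still justify the Shapley value approximately. This requires monotonicity player by player, and our guarantee applies to games that are well approximated by games of low order.

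We leave three questions open. First, for $k\in\{n-3,n-2\}$ we show that uniqueness fails, but not whether **W** then bounds the payoffs. Second, our bounds under **C** do not match. Third, the proof of Theorem 3 passes through games that need not be superadditive, so we do not claim it for rules defined only on the superadditive domain.

## A Appendix

### A.1 Proof of Theorem 1

A *seating* $\sigma$ consists of a set $A\subseteq N$ of five players and an injective map from $A$ to the grid $\{0,1\}\times\mathbb Z_3$. Let $(r_0,s_0)$ be the empty cell. Let $X_0,X_1$ be the sets of players in the two rows, and $Y_0,Y_1,Y_2$ those in the three columns.

Define $\chi:\mathbb Z_3\to\mathbb R$ by $\chi(0)=0$, $\chi(1)=1$, $\chi(2)=-1$. The transfer vector $t^\sigma\in\mathbb R^N$ is zero outside $A$, and
$$t^\sigma_i=(-1)^{r+r_0}\chi(s-s_0)\quad\text{if }i\text{ sits at }(r,s).$$
The formula would assign zero to the empty cell. Hence $t^\sigma$ sums to zero over each row and each column.

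For $S\subseteq A$, put
$$v_A(S)=\sum_{T\subseteq N\setminus A}(-1)^{n-5-|T|}\,v(S\cup T)=\sum_{Z\subseteq S}d^v\big(Z\cup(N\setminus A)\big),\tag{1}$$
where $d^v(\varnothing)=0$. For disjoint $X,Y\subseteq A$, define
$$[X,Y]=v_A(X\cup Y)-v_A(X)-v_A(Y)+v_A(\varnothing)=\sum_{\substack{Z\subseteq X\cup Y\\ Z\cap X\ne\varnothing,\ Z\cap Y\neq\varnothing}}d^v\big(Z\cup(N\setminus A)\big).\tag{2}$$
Collect four of these numbers in the linear map
$$y^\sigma(v)=\big([X_0,X_1],\,[Y_1,Y_2],\,[Y_2,Y_0],\,[Y_0,Y_1]\big).$$
For a Lipschitz continuous, positively homogeneous $G:\mathbb R^4\to\mathbb R$, let
$$\varphi^G=\mathrm{Sh}+\psi^G,\qquad\psi^G(v)=\sum_\sigma G\big(y^\sigma(v)\big)\,t^\sigma,$$
where the sum runs over all seatings.

**Claim 1.** *$\varphi^G$ is regular and satisfies **E**, **N**, **W**, and $\mathbf R_{n-4}$.*

Each $t^\sigma$ sums to zero, which gives **E**. The sum over all seatings is anonymous, Lipschitz continuous, and positively homogeneous. By (2), $y^\sigma$ involves only dividends of coalitions with at least $n-3\ge2$ members. So $\psi^G$ is unchanged when we add a game of order at most $n-4$. This gives covariance and $\mathbf R_{n-4}$.

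For **W**, change the worth of a single coalition $M$. By (1), this changes $v_A$ only at $M\cap A$. If $y^\sigma$ changes, then $M\cap A$ is a union of rows or a union of columns, and so $t^\sigma(M)=0$. Thus $\psi^G_M$ is unchanged.

For **N**, let $i$ be null in $v$. Only seatings with $i\in A$ contribute to $\psi_i^G$. Moving $i$ to the empty cell is an involution $\sigma\mapsto\sigma'$ on these seatings. Since $\chi$ is odd, $t_i^{\sigma'}=-t_i^\sigma$. All dividends of coalitions containing $i$ vanish, so (2) gives $y^{\sigma'}(v)=y^\sigma(v)$. The terms cancel in pairs. ⋄

Call two seatings *equivalent* if they are equal or differ by exchanging the two rows. Equivalent seatings have the same $t^\sigma$ and the same $y^\sigma$. Call $v$ *generic* if $y^\sigma(v)$ and $y^{\sigma'}(v)$ are linearly independent for all inequivalent $\sigma,\sigma'$.

**Claim 2.** *The generic games form an open set whose complement has measure zero.*

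First, the map $y^\sigma$ determines $\sigma$ up to equivalence. Consider the coalitions whose dividends occur in $[X_0,X_1]$. Each row has at least two players, so their intersection is $N\setminus A$. The minimal ones consist of $N\setminus A$ and one player from each row, which identifies the unordered pair of rows. The coalitions occurring in $[Y_1,Y_2]$ have union $N\setminus Y_0$. This identifies $Y_0$, and the other columns are identified in the same way.

Now write $y^\sigma=(f_0,\dots,f_3)$ and $y^{\sigma'}=(f'_0,\dots,f'_3)$ as nonzero linear forms in the dividends. Suppose that $f_0f'_j-f_jf'_0$ is the zero polynomial for $j=1,2,3$. The dividend $d^v(N)$ has coefficient one in $f_0$ and $f'_0$, and coefficient zero in the other forms. Unique factorization gives $f_0=f'_0$, and then $f_j=f'_j$. So the seatings are equivalent.

Therefore the nongeneric games form a closed set contained in finitely many zero sets of nonzero polynomials. ⋄

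Fix a generic game $v$ and a seating $\sigma$, and put $y^*=y^\sigma(v)\neq0$. With $|\cdot|$ the Euclidean norm, let
$$G(y)=\max\{0,\ \langle y,y^*\rangle-(1-\delta)\,|y|\,|y^*|\}.$$
For small $\delta>0$, $G$ is positive at $y^*$ and vanishes at $y^{\sigma'}(v)$ for every inequivalent $\sigma'$. Then $\psi^G(v)=2G(y^*)t^\sigma$.

Since $\psi^G$ is linear in $G$, we can realize every vector in the span of the $t^\sigma$ as $\psi^G(v)$. For any four distinct players, both $u_i-u_j+u_l-u_m$ and $u_i-u_j-u_l+u_m$ are transfer vectors. Their sum is $2(u_i-u_j)$. So the span contains every zero-sum vector, including $x-\mathrm{Sh}(v)$. ∎

### A.2 Proof of Theorem 2

Call $\omega=(\omega_0,\dots,\omega_{n-1})\in[-1,1]^n$ *admissible* if $\sum_s\omega_sP(s)=0$ for every polynomial $P$ of degree less than $k$. Equivalently, $\sum_s\omega_sz^s$ has a zero of order at least $k$ at $z=1$.

Let $\mu_{i,s}(v)$ be the average of $v(S\cup i)-v(S)$ over the coalitions $S\subseteq N\setminus i$ of size $n-1-s$. Then $\mathrm{Sh}_i=\frac1n\sum_s\mu_{i,s}$. Define
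$$L_i=\frac1n\sum_{s=0}^{n-1}\omega_s\mu_{i,s},\qquad\varphi^\omega_i=\mathrm{Sh}_i+\frac1{3n}\sum_{j\in N}\tau(L_i,L_j),$$
where $\tau(a,b)$ is the median of the three numbers $a-b$ and $\pm\min\{|a|,|b|\}$. The function $\tau$ is antisymmetric and 1-Lipschitz in each argument. It satisfies $\tau(0,b)=0$ and $\tau(\lambda a,\lambda b)=\lambda\tau(a,b)$ for all real $\lambda$.

For $i\in T$ and $h=n-|T|$, we have
$$\mu_{i,s}(u_T)=\frac{\binom{n-1-s}{|T|-1}}{\binom{n-1}{|T|-1}}=\frac{\binom hs}{\binom{n-1}s}=:f_h(s)\le\Big(\frac h{n-1}\Big)^s.\tag{3}$$

**Claim 3.** *If $\omega$ is admissible, then $\varphi^\omega$ is regular and satisfies **E**, **N**, $\mathbf C^+$, and $\mathbf R_k$.*

Antisymmetry of $\tau$ gives **E**. A null player has $L_i=0$, which gives **N**. By (3), $\mu_{i,s}(u_T)$ is a polynomial in $s$ of degree $|T|-1$ if $i\in T$, and it is zero otherwise. So every $L_i$ vanishes on games of order at most $k$. This gives $\mathbf R_k$ and covariance. Anonymity and Lipschitz continuity are clear.

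For $\mathbf C^+$, raise the worth of a coalition $M$ of size $m$ by $\delta$. Let $\Delta_j$ be the absolute change of $\mathrm{Sh}_j$. Members gain $\delta/\big(m\binom nm\big)$, and outsiders lose $\delta/\big((n-m)\binom nm\big)$. Hence
$$\sum_j\Delta_j\le2\delta\Big/\binom nm\le2n\Delta_i\quad\text{for every }i.$$
Exactly one marginal contribution of each player $j$ changes, so $L_j$ changes by at most $\Delta_j$. The second term of $\varphi_i^\omega$ therefore changes by at most $\frac1{3n}\sum_j(\Delta_i+\Delta_j)\le\Delta_i$. It cannot reverse the direction in which $\mathrm{Sh}_i$ moves. ⋄

For an integer $1\le h\le n/3$, let $T$ and $T'$ be the complements of two disjoint sets of size $h$, and let $v_h=(u_T+u_{T'})/2$. Put $\ell=\frac1n\sum_s\omega_sf_h(s)$. Then $L_i(v_h)=\ell$ for the $n-2h$ players in $T\cap T'$, and $L_i(v_h)=\ell/2$ for the other $2h$ players. Since $\tau(\ell,\ell/2)=\ell/2$, the coalition $T\cap T'$ receives the net transfer $(n-2h)h\ell/(3n)$. Thus
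$$\operatorname{gap}(\varphi^\omega,v_h)\ge\frac h{9n}\Big|\sum_s\omega_sf_h(s)\Big|.\tag{4}$$

*Proof of (ii).* Let $q=\lceil n/2\rceil$, and let $B=\binom{n-2}{q-1}$, the largest of the numbers $\binom{n-2}s$. The vector $\omega_s=(-1)^s\binom{n-2}s/B$ is admissible for every $k\le n-2$. We have
$$\sum_s\omega_sf_1(s)=\frac1B\Big(1-\frac{n-2}{n-1}\Big)=\frac1{B(n-1)},$$
so (4) gives
$$\operatorname{gap}(\varphi^\omega,v_1)\ge\frac1{9n^2B}\ge\frac{2^{-n}}{9n^2}.\tag{5}$$

Let $T,T'$ be the two coalitions of size $n-1$ that define $v_1$. Let $v$ be the average of the majority games on $T$ and on $T'$ with quota $q$. It is nonnegative and superadditive, and $v(N)=1$. The majority game on $T$ has the dividend
$$\sum_{s\ge q}(-1)^{n-1-s}\binom{n-1}s=(-1)^{n-1-q}B$$
at $T$, and likewise for $T'$. So $v$ differs from $\pm Bv_1$ by a game of order at most $n-2$. Hence $L(v)=\pm BL(v_1)$, and the first inequality in (5) gives $\operatorname{gap}(\varphi^\omega,v)\ge1/(9n^2)$.

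For (i) we use the polynomial of Špalek (2008). We include the calculation.

**Claim 4.** *For every $r\ge1$ there is a polynomial $\Omega_r(z)=\sum_sb_sz^s$ of degree $\max\{r^2,2\}$ with $b_0=1$, with $\sum_{s\ge1}|b_s|\le23$, and with a zero of order at least $r+1$ at $z=1$.*

Let $Z=\{0,2\}\cup\{1,4,\dots,r^2\}$. Put $b_s=2(r!)^2/\prod_{s'\in Z\setminus s}(s'-s)$ for $s\in Z$, and $b_s=0$ otherwise. Up to a factor, $\sum_sb_sP(s)$ is a divided difference on $r+2$ nodes. It therefore vanishes if $\deg P\le r$. Further, $b_0=1$, and for $1\le j\le r$,
$$|b_{j^2}|=\frac{4(r!)^2}{(r-j)!\,(r+j)!\,|j^2-2|}\le\frac4{|j^2-2|}.$$
Finally,
$$|b_2|=\prod_{j=1}^r\frac{j^2}{|j^2-2|}\le2\prod_{j\ge3}\frac{j^2}{j^2-4}=12.$$
Thus $\sum_{s\ge1}|b_s|\le12+4+\sum_{j\ge2}8/j^2<23$. ⋄

*Proof of (i).* Put $m=\lceil2k^2/n\rceil$. It suffices to obtain a gap of at least $ce^{-Km}$. If $m>n/100$, this follows from (5).

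So let $m\le n/100$. Then $k\le n/14$, hence $m\le k$, and $r=\lfloor k/m\rfloor\ge1$. The polynomial $\Omega_r^m$ has degree at most $\max\{k^2/m,2m\}\le n-1$. It has a zero of order at least $m(r+1)>k$ at $z=1$, and its coefficients are at most $24^m$ in absolute value. So the coefficients $\omega$ of $24^{-m}\Omega_r^m$ are admissible.

Take $h=\lfloor n/(100m)\rfloor$. Then $h\ge n/(200m)$ and $\rho:=h/(n-1)\le1/(99m)$. By (3),
$$24^m\sum_s\omega_sf_h(s)\ge1-\big((1+23\rho)^m-1\big)\ge2-e^{23/99}>\tfrac12.$$
Now (4) gives $\operatorname{gap}(\varphi^\omega,v_h)\ge24^{-m}/(3600m)$. The game $v_h$ is totally positive, and $v_h(N)=1$. ∎

### A.3 Proof of Theorem 3

Let $\varphi$ satisfy **S**, **N**, **E**, **C**, and $\mathbf R_k$, and write $\psi=\varphi-\mathrm{Sh}$. The coordinates of $\psi$ sum to zero, vanish for null players, and agree for symmetric players.

**Claim 5.** *Let $p$ have order at most $k-1$, let $p(N)=0$, and let $i$ be null in $p$. Then $\varphi_i(v+p)=\varphi_i(v)$, and hence $\psi_i(v+p)=\psi_i(v)$, for all $v$.*

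The game $p$ is a sum of multiples of games $u_T-u_j$ with $j\in T\subseteq N\setminus i$ and $|T|\le k-1$, and of games $u_j-u_l$ with $j,l\ne i$. Since $k\ge3$, adding one such term is a reallocation by a coalition $M\not\ni i$ with $|M|\le k-1$. It is also a reallocation by $M\cup i$. So $\mathbf R_k$ fixes both $\varphi_M$ and $\varphi_{M\cup i}$, and thus $\varphi_i$. ⋄

**Claim 6.** *If $x\in\mathbb R^N$ and $x(N)=0$, then $\varphi(v+x)=\varphi(v)+x$, that is, $\psi(v+x)=\psi(v)$.*

By Claim 5, $\varphi_i(v+x)-\varphi_i(v)=F_{v,i}(x_i)$ for some function $F_{v,i}$ with $F_{v,i}(0)=0$. For distinct $i,j,l$, efficiency gives
$$F_{v,i}(a)+F_{v,j}(b)+F_{v,l}(-a-b)=0\quad\text{for all }a,b\in\mathbb R.$$
Setting $b=0$ shows that all $F_{v,i}$ equal one odd function $F_v$. The equation then says that $F_v$ is additive.

Let $v$ arise from $w$ by raising the worth of a coalition that contains $i$. Applying **C** to $v+x$ and $w+x$ gives
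$$F_v(a)-F_w(a)\ge\varphi_i(w)-\varphi_i(v)\quad\text{for all }a.$$
An additive function that is bounded below is zero, so $F_v=F_w$. Any two games are connected by finitely many such changes and their reversals. Hence $F_v$ equals one function $F$ for all $v$. Finally, **N** and **E** give $F(a)=\varphi_j(au_j)-\varphi_j(au_i)=a$ for $i\ne j$. ⋄

**Claim 7.** *If $g$ vanishes on all coalitions without $i$, then $|\psi_i(v+g)-\psi_i(v)|\le(n+1)\|g\|$.*

Let $\varepsilon=\|g\|$. For $j\ne i$, Claim 6 and **C** give
$$\varphi_j(v+\varepsilon u_i)=\varphi_j(v+\varepsilon u_j)-\varepsilon\ge\varphi_j(v)-\varepsilon.$$
By **C** and **E**, it follows that $\varphi_i(v+g)\le\varphi_i(v+\varepsilon u_i)\le\varphi_i(v)+n\varepsilon$. Exchanging $v$ and $v+g$ gives the corresponding lower bound. Also $|\mathrm{Sh}_i(g)|\le\varepsilon$. ⋄

The next step is Young's induction with an error term.

**Claim 8.** *Let $1\le r\le k-1$, let $p$ have order at most $r$, and let $\|g\|\le\varepsilon$. Then $|\psi_i(g+p)|\le4(n+1)(en/r)^r\varepsilon$ for all $i$.*

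For nonempty $A\subseteq N$, call a game *$A$-adapted* if it has the form $g+q+x$, where

- $\|g\|\le\varepsilon$, and the members of $A$ are pairwise symmetric in $g$;
- $q$ is a linear combination of games $u_T$ with $A\subseteq T$ and $|T|\le r$;
- $x$ is additive.

Let $\beta_a$ be the supremum of $|\psi_i|$ over all $A$ with $|A|=a$, all $i\in A$, and all $A$-adapted games. Put $\eta=2(n+1)\varepsilon$.

By Claim 5, in a game of order at most $r$ we may replace each $u_T$ with $j\notin T$ by some $u_l$ with $l\ne j$, without affecting $\psi_j$. Doing this for $j=i$ turns $g+p$ into an $\{i\}$-adapted game. So it suffices to bound $\beta_1$.

Let $a=r+1$ and $i\in A$. Then $q=0$, and by Claim 6 we may assume that $x_i=0$. Replacing $g(S)$ by $g(S\setminus i)$ makes $i$ null. By Claim 7, $\beta_{r+1}\le\eta$.

Now let $a\le r$ and $i\in A$. By Claim 6 we may assume that all coordinates of $x$ are equal. The members of $A$ are then symmetric in the whole game, so $a\psi_i=-\sum_{j\notin A}\psi_j$.

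Fix $j\notin A$, and remove from $q$ the terms with $j\notin T$ as above. Next, define $g'(S)=g\big((S\setminus j)\cup l\big)$ if $j\in S$ and there is some $l\in A\setminus S$, and $g'(S)=g(S)$ otherwise. By the symmetry of $g$, the choice of $l$ does not matter, and the members of $A\cup j$ are symmetric in $g'$. Moreover, $\|g'\|\le\varepsilon$, and $g'-g$ vanishes on coalitions without $j$. Replacing $g$ by $g'$ thus yields an $(A\cup j)$-adapted game, and by Claim 7 it changes $\psi_j$ by at most $\eta$. Therefore
$$\beta_a\le\frac{n-a}a\,(\beta_{a+1}+\eta).\tag{6}$$
Iterating (6) gives
$$\beta_1\le\eta\sum_{a=1}^r\binom{n-1}a+\eta\binom{n-1}r\le2\eta\,(en/r)^r.\qquad\diamond$$

*Proof of (i).* The first statement is Claim 8 with $\varepsilon=0$. If $k=n-1$, then **E** and reallocation-proofness for $N\setminus i$ give Claim 5 for games $p$ of any order. So (6) holds for all $a<n$ with $r=n$ and $\varepsilon=0$. Since $\beta_n=0$ by Claim 6, **S**, and **E**, we get $\psi=0$.

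For the remaining parts we use the following result (Buhrman et al., 1999; see de Wolf, 2008, Theorem 1). There is an absolute constant $K_0\ge2$ such that, for all $n$ and all $\varepsilon\in[2^{-n},1/3]$, some real polynomial of degree at most $K_0\sqrt{n\log(1/\varepsilon)}$ is within $\varepsilon$ of $z_1\cdots z_n$ at every point of $\{0,1\}^n$. Put $c_0=K_0^{-2}$ and $\varepsilon_r=12\exp(-c_0r^2/n)$.

**Claim 9.** *Let $v$ be totally positive with $v(N)=1$, and let $1\le r\le n$. Some game $p$ of order at most $r$ has $p(N)=1$ and $\|v-p\|\le\varepsilon_r$.*

Let $\varepsilon=\varepsilon_r/12$, which is at least $2^{-n}$. Some polynomial of degree at most $r$ is within $3\varepsilon$ of $z_1\cdots z_n$; if $\varepsilon>1/3$, take the zero polynomial. Setting the variables outside $T$ to one approximates $u_T$ equally well. The game $v$ is a convex combination of the $u_T$, so it is approximated within $3\varepsilon$ too. Subtract a constant to get $p(\varnothing)=0$, and then add a multiple of some $u_l$ to get $p(N)=1$. Each step at most doubles the error. ⋄

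*Proof of (ii).* Fix a player $i$ and a totally positive $v$ with $v(N)=1$. For a game $w$, let $w^i(S)=w(S)-w(S\setminus i)$. This game retains exactly the dividends of coalitions containing $i$.

Let $1\le r\le k-1$. Take approximations $p$ and $q$ of $v$ from Claim 9, of orders at most $k-1$ and $r$, and put $g=v-p$. Then $\|p^i-q^i\|\le2(\varepsilon_{k-1}+\varepsilon_r)$. By Claim 5, $\psi_i(v)=\psi_i(g+p^i+x)$, where $x=p(N\setminus i)\,u_l$ for some $l\neq i$. Use Claim 7 to replace $p^i$ by $q^i$, and then apply Claim 8. This gives
$$|\psi_i(v)|\le(n+1)\big(2\varepsilon_r+6(en/r)^r\varepsilon_{k-1}\big).\tag{7}$$

Put $\kappa=k^2/n$ and $\lambda=\log(en/k)\ge1$. We must show that $|\psi_i(v)|\le Kn\exp\big(-c\kappa^2/(\lambda^2n)\big)$. Fix an absolute constant $\delta\in(0,\frac12]$ with $\delta\,(3+\log(2/\delta))\le c_0/8$, and let $r=\lfloor\delta\kappa/\lambda\rfloor\le k-1$.

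If $r=0$, then $\kappa^2/(\lambda^2n)\le\delta^{-2}$. Claim 7 and **N** give $|\psi_i(v)|\le(n+1)\|v^i\|\le n+1$, which suffices.

If $r\ge1$, then $r\ge\delta\kappa/(2\lambda)$, and so $\log(en/r)\le3\lambda+\log(2/\delta)$. Hence $r\log(en/r)\le c_0\kappa/8$. Since $k-1\ge k/2$, we obtain
$$(en/r)^r\varepsilon_{k-1}\le12e^{-c_0\kappa/8},\qquad\varepsilon_r\le12\exp\Big(-\frac{c_0\delta^2\kappa^2}{4\lambda^2n}\Big).$$
As $\kappa\ge\kappa^2/(\lambda^2n)$, the bound follows from (7). Summing over $i$ proves (ii).

*Proof of (iii).* Let $g=v-p$ and $\varepsilon=\|g\|$, and consider the additive game $x=\varepsilon\big(nu_i-\sum_ju_j\big)$. We have $x(S)=\varepsilon(n-|S|)$ if $i\in S$, and $x(S)=-\varepsilon|S|$ otherwise. Since $g(N)=g(\varnothing)=0$, it follows that $x\ge g$ on coalitions with $i$ and $x\le g$ on coalitions without $i$. By $\mathbf C^+$ and part (i),
$$\varphi_i(v)\le\varphi_i(p+x)=\mathrm{Sh}_i(p)+(n-1)\varepsilon.$$
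Using $-x$ gives $\varphi_i(v)\ge\mathrm{Sh}_i(p)-(n-1)\varepsilon$. Together with $|\mathrm{Sh}_i(g)|\le2\varepsilon$, this proves the first assertion. The second follows from Claim 9 with $r=k-1$. ∎

### A.4 Proof of Corollary 1

By Theorem 3(i), $k=n-1$ always suffices. Since $n\le1/\varepsilon$, Theorem 3(iii) shows that a large constant multiple of $\sqrt{n\log(1/\varepsilon)}$ suffices whenever it is smaller than $n-1$.

Conversely, suppose that some $k\le n-2$ suffices. Theorem 2(i) gives $Kk^2/n\ge\log(c/\varepsilon)$. If $\varepsilon\le c^2$, the right-hand side is at least $\frac12\log(1/\varepsilon)$, as required. If $\varepsilon>c^2$, then $n<c^{-2}$ is bounded and the assertion is trivial. ∎
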